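# Minimax Exponents for Jointly Testing Genetic Effects in a Logistic Varying-Coefficient Model Depend on the Parity of the Number of Genotypes

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the environmental main effect is smooth, a joint test can detect parametric and nonparametric genetic effects at their classical rates. We ask what can be detected when it is rough. We consider a binary trait with log odds $\beta_0(U)+\{\alpha+\beta_1(U)\}G$, where the genotype $G$ has $K$ levels and is independent of the environment $U\in[0,1]^d$, whose density is bounded above and below. The functions $\beta_0$ and $\beta_1$ have Hölder smoothness $s\le1$ and $\gamma\ge d$. The null hypothesis specifies a nonzero $\alpha$ and no interaction. For odd $K$, the null risks are assumed to be below one half. We determine the minimax separation exponents of both components and construct one test that attains both. The exponents depend on the parity of $K$. When the exponent for $\alpha$ is below $1/2$, it is $4s/(d+4s)$ with two genotypes, $5s/(d+4s)$ with three, and $8s/(d+8s)$ with four. The lower bounds match up to an arbitrarily small power of the sample size and hold for a known uniform design.

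**Keywords and phrases:** Gene-environment interaction, Joint test, Minimax rate, Moment matching, Non-collapsibility, U-statistic.

## 1 Introduction

Gene-environment (G×E) interaction is present when the effect of a genotype changes with an exposure. Varying-coefficient models describe this change without fixing its shape. Liu, Zhong and Cui (2020) studied a generalized partially linear model of this type. They combined a Wald statistic with the generalized likelihood ratio statistic of Fan et al. (2001), so as to detect parametric and nonparametric effects simultaneously at their optimal rates. Their theory assumes a smooth environmental main effect.

Let $Y$ be a binary trait, $U\in[0,1]^d$ the environment, and $G\in\{0,\dots,K-1\}$ an allele count independent of $U$. A diploid SNP has $K=3$. We consider the model

$$
P(Y=1\mid U,G)=\Lambda[\beta_0(U)+\{\alpha+\beta_1(U)\}G],\qquad \int\beta_1(u)\,du=0, \tag{1}
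$$

where $\Lambda(x)=e^x/(1+e^x)$. This is the binary-response model of Liu, Zhong and Cui without further covariates, with the genetic coefficient split into a main effect and an interaction. For a given $\alpha^*\ne0$, the joint testing problem is

$$
H_0:\alpha=\alpha^*,\ \beta_1=0\quad\text{vs.}\quad H_1:|\alpha-\alpha^*|\ge\rho_1\ \text{ or }\ \|\beta_1\|_2\ge\rho_2. \tag{2}
$$

There is no confounding in (1), but $\beta_0$ still matters, because odds ratios are not collapsible (Gail et al. 1984). Fluctuations of $\beta_0$ that are too fine to estimate attenuate the genetic effect. If their size changes with $U$, they imitate an interaction. Each additional genotype gives another point on the risk curve with which to expose them. It is therefore natural to ask how much an additional genotype is worth.

For many semiparametric functionals, the minimax exponent at low smoothness is $4s/(d+4s)$ (Robins et al. 2008, 2009). Minimax results for heterogeneous effects (Kennedy et al. 2024; Hou and Li 2026; Liu and Neykov 2026) concern mean differences, which are collapsible. Higher-order orthogonal scores weaken the requirements on nuisance estimates (Mackey et al. 2018; Bonhomme et al. 2024), but these results do not identify the optimal rate once root-$n$ inference fails. To our knowledge, the exponents of problem (2) have not been determined.

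Suppose that $\beta_0$ has smoothness $s\le1$, that $\beta_1$ has smoothness $\gamma\ge d$, and that the density of $U$ is bounded above and below. For odd $K$, suppose also that the null risks are below $1/2$. Let $K_0$ be the largest even integer not exceeding $K$, and define

$$
r_K(\tau)=\min\left\{\frac1\tau,\ \frac{(K+K_0)s}{d+\tau K_0s}\right\},\qquad \tau_P=2,\quad \tau_N=2+\frac d{2\gamma}. \tag{3}
$$

We show that the smallest detectable $\rho_1$ and $\rho_2$ are, up to factors $n^{o(1)}$,

$$
\rho_P=n^{-r_K(\tau_P)}\quad\text{and}\quad\rho_N=n^{-r_K(\tau_N)}.
$$

The first term in (3) is the minimum when $\tau Ks\ge d$. It gives $n^{-1/2}$ and the rate $n^{-2\gamma/(4\gamma+d)}$ of Ingster (1993).

The main finding concerns the second term. Moment matching at a single scale suggests the exponent $2Ks/(d+\tau Ks)$ for every $K$. This is correct for even $K$ and unattainable for odd $K$, including the diploid case. The proof uses a prior that spreads the fluctuations of $\beta_0$ over many scales.

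Section 2 constructs the estimating functions. Section 3 presents the test and the lower bounds. Section 4 gives examples, and Section 5 is a discussion. The assumptions and proofs are in the Appendix.

## 2 Model and estimation

We observe $n$ independent copies of $(Y,G,U)$. Write $\theta=\alpha+\beta_1$, $\Delta=\theta-\alpha^*$ and $\pi_g=P(G=g)$. The frequencies $\pi_g$ are taken as known, and the density of $U$ is unknown.

### 2.1 Scores for powers of the baseline odds

For $a\ne0$, let $Q_a(t)=\prod_{g=0}^{K-1}(1+e^{ag}t)$. Every polynomial $P$ of degree at most $K$ has the partial fraction expansion

$$
\frac{P(t)}{Q_a(t)}=P(0)+\sum_g c_{a,g}(P)\frac{e^{ag}t}{1+e^{ag}t},\qquad
c_{a,g}(P)=\frac{-P(-e^{-ag})}{\prod_{g'\ne g}\{1-e^{a(g'-g)}\}}. \tag{4}
$$

Taking $P(t)=t^j$, $0\le j\le K$, define $W_{a,j}(Y,G)=P(0)+c_{a,G}(P)Y/\pi_G$. If $P(Y=1\mid G)=\Lambda(b+aG)$, then $W_{a,j}$ has mean $t^j/Q_a(t)$ at $t=e^b$. These rational functions are familiar from the Rasch model (Cressie and Holland 1983).

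Now put

$$
F(t_1,t_2,t_3)=(t_1-t_2)^{K_0}(t_1+t_2-2t_3)^{K-K_0}.
$$

Define a kernel $H(\mathbf a)$ of three observations by replacing each monomial $\prod_it_i^{j_i}$ of $F$ with $\prod_{i=1}^3W_{a_i,j_i}(Y_i,G_i)$. Let $\bar H(\mathbf b,\boldsymbol\theta,\mathbf a)$ be its mean for independent observations with $P(Y_i=1\mid G_i)=\Lambda(b_i+\theta_iG_i)$. By construction,

$$
\bar H(\mathbf b,\boldsymbol\theta,\boldsymbol\theta)=F(e^{b_1},e^{b_2},e^{b_3})\Big/\prod_{i=1}^3Q_{\theta_i}(e^{b_i}). \tag{5}
$$

Thus the mean is small when the $b_i$ are close. The next lemma shows that it still responds to the genetic effect.

**Lemma 1.** *Let $D(b)=-\sum_i\partial\bar H/\partial a_i$, evaluated at $b_i=b$ and $\theta_i=a_i=\alpha^*$. Under assumptions (A.1)–(A.4) in the Appendix, $D$ has no zero in the interval $\mathcal I$ of possible values of $\beta_0$.*

For odd $K$, the simpler choice $F=(t_1-t_2)^K$ is antisymmetric and gives $D\equiv0$. This is the reason for the third observation.

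### 2.2 Matched triples

Fix $\tau\in\{\tau_P,\tau_N\}$ and put $\rho=n^{-r_K(\tau)}$. Let $m$, $k_0$ and $k$ be the smallest powers of $2^d$ that are at least $\rho^{-d/\gamma}$, $n$ and $n^2\rho^\tau$, respectively. Then $m=O(n^{1/2})$, $k_0\le k$, and (3) gives

$$
k^{-K_0s/d}\,k_0^{-(K-K_0)s/d}\le\rho. \tag{6}
$$

Partition $[0,1]^d$ into $m$ large, $k_0$ medium and $k$ small dyadic cubes. Set $J=kk_0$ if $U_1$ and $U_2$ share a small cube and $U_3$ lies in the same medium cube. Otherwise set $J=0$.

Let $H$ and $\dot H_i=-\partial H/\partial a_i$ be evaluated at $a_1=a_2=a_3=\alpha^*$. Split the sample into two halves. With $\mathbb U$ denoting the average over ordered triples of distinct observations in one half, define

$$
S(f)=\mathbb U\{f(U_1)JH\},\qquad \widehat B(f,\tilde f)=\mathbb U\Big\{f(U_1)J\sum_{i=1}^3\dot H_i\tilde f(U_i)\Big\},\qquad B=E\widehat B.
$$

Let $\mathcal V$ be the space of functions that are polynomials of degree less than $\gamma$ on each large cube. Let $\Pi$ be the $L_2$ projection onto $\mathcal V$.

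**Lemma 2.** *Under (A.1)–(A.4), there is $c_0>0$ such that, when $\|\Delta\|_\infty\le c_0$ and $n$ is large:*

*(i) $\operatorname{Var}S(f)\lesssim\rho^\tau\|f\|_2^2$ and $\operatorname{Var}\widehat B(f,\tilde f)\lesssim\rho^\tau\|f\|_2^2\|\tilde f\|_\infty^2$;*

*(ii) $|B(f,\tilde f)|\lesssim\|f\|_2\|\tilde f\|_2$, and $|B(f,f)|\gtrsim\|f\|_2^2$ for $f\in\mathcal V$;*

*(iii) $|ES(f)-B(f,\Pi\Delta)|\lesssim\rho\|f\|_2+\|\Delta\|_2\min\{\|f\|_2\|\Delta\|_\infty,\ \|f\|_\infty\|\Delta\|_2\}$.*

## 3 Hypothesis test

### 3.1 The joint statistic

Superscripts indicate the half of the sample used. For the parametric component, take $\tau=\tau_P$ and construct $\widehat f\in\mathcal V$ one large cube at a time. On each cube, solve $\widehat B^{(1)}(\widehat f,f)=\int f$ for all $f\in\mathcal V$ supported there. If the solution is not unique, does not exist, or exceeds a large constant $C_0$ in absolute value, use zero on that cube. Put

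$$
\xi_1=S^{(2)}(\widehat f)/\rho_P .
$$

This weighting prevents an undetectable interaction from masking a change in $\alpha$.

For the nonparametric component, take $\tau=\tau_N$ and an orthonormal basis $(f_j)$ of $\mathcal V$. Put

$$
\xi_2=\rho_N^{-2}\sum_jS^{(1)}(f_j)S^{(2)}(f_j),\qquad T_n=\xi_1^2+\xi_2^2.
$$

To handle distant alternatives, let $\widetilde\theta$ be the empirical log odds ratio between $G=1$ and $G=0$ on a regular partition into about $n^{1/2}$ cubes. We reject $H_0$ if $T_n>t_0$ or $\|\widetilde\theta-\alpha^*\|_\infty>c_0/2$.

The *total error* of a test is its maximal type I error plus its maximal type II error, over the distributions allowed by (A.1)–(A.3).

**Theorem 1.** *Suppose that (A.1)–(A.4) hold. For every $\epsilon>0$, there are constants $t_0$ and $C$ such that the test has total error at most $\epsilon$ for all large $n$ in problem (2) with $\rho_1=C\rho_P$ and $\rho_2=C\rho_N$.*

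### 3.2 Limits on power

**Theorem 2.** *Suppose that (A.1)–(A.3) hold and that $U$ is known to be uniform. Fix $\epsilon>0$. The smallest total error for testing $H_0$ tends to one against each of the alternatives*

$$
\{|\alpha-\alpha^*|\ge n^{-\epsilon}\rho_P,\ \beta_1=0\}\qquad\text{and}\qquad\{\|\beta_1\|_2\ge n^{-\epsilon}\rho_N\}.
$$

Parity enters through an elementary identity. There is a polynomial $\mathcal N$ such that

$$
\lambda_1^K+\lambda_2^K=\mathcal N(\lambda_1+\lambda_2,\ \lambda_1^2+\lambda_2^2),\qquad \mathcal N(y_1,y_2)=\sum_{0\le i\le K/2}c_i\,y_1^{K-2i}y_2^i. \tag{7}
$$

To imitate a genetic effect, a prior for $\beta_0$ has to change a $K$th cumulant. By (7), on pairs of observations this can be done by making a local mean depend on a local variance. When $K$ is odd, every term of $\mathcal N$ contains $y_1$, which corresponds to the local mean. The local mean may vary on a coarser scale and so have a larger amplitude. Triples would reveal this device, and the proof cancels most of their information across scales.

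In a test of interaction alone, the main effect is usually unknown. This does not change the exponent.

**Theorem 3.** *Let $\mathcal A$ be a nonempty compact set such that (A.1)–(A.4) hold for every $\alpha^*\in\mathcal A$. Consider testing $\{\beta_1=0,\ \alpha\in\mathcal A\}$ against $\|\beta_1\|_2\ge\rho_2$, and fix $\epsilon>0$. For $\rho_2=C\rho_N$ with $C$ large, some test has total error at most $\epsilon$ for large $n$. For $\rho_2=n^{-\epsilon}\rho_N$, the smallest total error tends to one.*

The restriction on the risks for odd $K$ cannot simply be dropped.

**Theorem 4.** *Suppose that (A.1)–(A.3) hold, $K$ is odd, and $-\alpha^*(K-1)/2$ is interior to $\mathcal I$, so that the middle genotype can have risk $1/2$. Then Theorem 2 holds with $r_{K-1}$ in place of $r_K$.*

## 4 Examples

**Example 1 (a diploid SNP).** Let $K=3$ and assume (A.1)–(A.4). For $s<d/6$, the main effect has exponent $5s/(d+4s)$. This lies strictly between the familiar $4s/(d+4s)$ and the single-scale value $6s/(d+6s)$. The interaction has exponent

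$$
\min\left\{\frac{2\gamma}{4\gamma+d},\ \frac{5s}{d+4s+ds/\gamma}\right\}.
$$

**Example 2 (increasing ploidy).** Table 1 evaluates (3). The gains alternate in size until the classical exponent is reached.

Table 1: Minimax exponents under (A.1)–(A.4) with $s/d=1/12$ and $\gamma=d$.

| $K$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Main effect | 1/4 | 5/16 | 2/5 | 9/20 | 1/2 |
| Interaction | 4/17 | 5/17 | 4/11 | 2/5 | 2/5 |

## 5 Discussion

Under (A.1)–(A.4), one test attains the optimal exponents for both components even when the classical rates are out of reach. The number of genotypes then affects the rate itself, and its parity determines the formula.

Unequal resolutions in higher-order U-statistics go back at least to Robins et al. (2008). Recent work on variance estimation also obtains nonstandard exponents (Aronow and Lopatto 2026), including by a two-scale construction (Dobriban et al. 2026). There the difficulty comes from a rough design density and smoothness above one. Here it occurs with a known uniform design and $s\le1$. Matching moments on small clusters of design points follows Shen et al. (2020). The new element of our lower bound is the cancellation across scales in Step 3 of its proof.

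The results have several limits. We do not determine subpolynomial factors. The test uses the smoothness indices and class constants, and it is not calibrated by a chi-squared law. The cases $s>1$ and $\gamma<d$, dependence between $G$ and $U$, and additional covariates with unknown coefficients are not covered.

## Appendix: Proofs

**Notations:** Distances are in the maximum norm, $[f]_s$ is the Hölder seminorm, and $\|f\|_2$ refers to Lebesgue measure. Constants in $\lesssim$, $O$ and $O_p$ are uniform over the model and free of $n$.

**Assumptions:** Fix $L\ge1$ and $K\ge2$.

A.1 The density of $U$ lies between $1/L$ and $L$ on $[0,1]^d$. The genotype is independent of $U$, with fixed known frequencies $\pi_g>0$.

A.2 The function $\beta_0$ takes values in a compact interval $\mathcal I$ with nonempty interior, and $[\beta_0]_s\le L$, where $0<s\le1$.

A.3 The Hölder norm of order $\gamma$ of $\theta$ is at most $L$, where $\gamma\ge d$. Also $0<|\alpha^*|<L$.

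A.4 If $K$ is odd, then $\Lambda(b+\alpha^*g)<1/2$ for all $b\in\mathcal I$ and all $g$.

**Proof of Lemma 1:** Put $t=e^b$, $Q=Q_{\alpha^*}(t)$ and $p_g=\Lambda(b+\alpha^*g)$. Expression (5) vanishes for all $\boldsymbol\theta$ when the $b_i$ are equal. Hence $D(b)=\sum_i\partial\bar H/\partial\theta_i$.

For either parity, $F(\cdot,t,t)=F(t,\cdot,t)=(\cdot-t)^K$ and $F(t,t,\cdot)=0$. Therefore

$$
D(b)=\frac2{Q^2}\sum_gc_{\alpha^*,g}\{(\cdot-t)^K\}\,g\,p_g(1-p_g)
=\frac{2(-1)^{K+1}t^K}{Q^3}\sum_g\frac g{\prod_{g'\ne g}(p_g-p_{g'})}.
$$

The second equality uses (4) and $p_g-p_{g'}=t(e^{\alpha^*g}-e^{\alpha^*g'})(1-p_g)(1-p_{g'})$.

Since $g=(\operatorname{logit}p_g-b)/\alpha^*$, the last sum is $1/\alpha^*$ times a divided difference of the logit function of order $K-1$. By the mean value theorem for divided differences, it equals

$$
\frac{(-1)^Kp^{1-K}+(1-p)^{1-K}}{(K-1)\alpha^*}
$$

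for some $p$ between the smallest and largest $p_g$. This is nonzero for even $K$, and by (A.4) also for odd $K$. ∎

**Proof of Lemma 2:** (i) By the Hoeffding decomposition, a U-statistic with kernel $V$ has variance at most a constant times

$$
\sum_{\emptyset\ne A\subset\{1,2,3\}}n^{-|A|}E\big[\{E(V\mid\text{observations in }A)\}^2\big].
$$

Suppose that $|V|\lesssim|f(U_1)|J$. By (A.1) and Jensen's inequality on cubes, the expectation is $O(\|f\|_2^2)$, $O(k\|f\|_2^2)$ and $O(kk_0\|f\|_2^2)$ for $|A|=1,2,3$. The variance is thus $O(kn^{-2}\|f\|_2^2)=O(\rho^\tau\|f\|_2^2)$, which gives both claims.

(ii) Weight the law of $(U_1,U_2,U_3)$ by $J$. Each marginal of the resulting measure has density bounded above and below. The upper bound on $B$ follows from the Cauchy–Schwarz inequality.

By Lemma 1 and continuity, $\sum_iE(\dot H_i\mid U_1,U_2,U_3)$ has constant sign and is bounded away from zero on $\{J\ne0\}$, for small $c_0$ and large $n$. For $f\in\mathcal V$, replacing $f(U_i)$ by $f(U_1)$ changes $B(f,f)$ by $O\{(m/k_0)^{1/d}\}\|f\|_2^2$, by equivalence of norms on polynomials. Since $m/k_0\to0$, the lower bound follows.

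(iii) Expand $\bar H$ in $\mathbf a$ around $\alpha^*$ and use (5) and (6). On $\{J\ne0\}$,

$$
E(H\mid U_1,U_2,U_3)=\sum_iE(\dot H_i\mid U_1,U_2,U_3)\Delta(U_i)+O\Big\{\rho+\sum_i\Delta(U_i)^2\Big\}.
$$

Multiply by $f(U_1)J$, integrate, and use $\|\Delta-\Pi\Delta\|_2\lesssim m^{-\gamma/d}\le\rho$. All constants remain valid if $c_0$ is decreased. ∎

**Proof of Theorem 1:** Hoeffding's inequality, a union bound and equicontinuity give $\|\widetilde\theta-\theta\|_\infty=o_p(1)$. It therefore suffices to study $T_n$ when $\|\Delta\|_\infty\le c_0$.

For $\tau=\tau_N$, let $\mu=(ES(f_j))_j$. By Lemma 2(i), the covariance matrix of $(S(f_j))_j$ has operator norm $O(\rho_N^\tau)$. The two halves are independent and $m^{1/2}\rho_N^\tau\asymp\rho_N^2$, so

$$
\xi_2=\|\mu\|^2/\rho_N^2+O_p(1+\|\mu\|/\rho_N). \tag{8}
$$

Under $H_0$, Lemma 2(iii) gives $\|\mu\|\lesssim\rho_N$, so $\xi_2=O_p(1)$. Since $\widehat f$ is bounded and independent of the second half, also $\xi_1=O_p(1)$. A large $t_0$ controls the type I error.

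Under an alternative, apply Lemma 2(ii)–(iii) with $f=\Pi\Delta$. For small $c_0$, this gives $\|\mu\|\ge c\|\Delta\|_2-C'\rho_N$. By (8), the test has the required power when $\|\Delta\|_2\ge C_1\rho_N$ for a large $C_1$. This covers $\|\beta_1\|_2\ge C_1\rho_N$.

Now suppose that $\|\Delta\|_2<C_1\rho_N$, and take $\tau=\tau_P$. The function $\tau r_K(\tau)$ is nondecreasing and $\tau_N\le5/2$. Hence $\rho_N\le\rho_P^{4/5}$.

For a large cube $R$, let $e_R$ be the operator norm of $\widehat B^{(1)}-B$ on the elements of $\mathcal V$ supported on $R$. Lemma 2(i) gives $Ee_R^2\lesssim m\rho_P^2\lesssim\rho_P$. If $e_R$ is below a fixed constant, Lemma 2(ii) shows that the equation defining $\widehat f$ has a unique solution, bounded by a constant that we take as $C_0$. Whether or not this happens,

$$
\Big|B(\widehat f1_R,\Pi\Delta)-\int_R\Delta\Big|\lesssim e_Rm^{-1/2}\|\Delta1_R\|_2 .
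$$

Summing over $R$ gives $B(\widehat f,\Pi\Delta)=\alpha-\alpha^*+O_p(\rho_P^{1/2}\rho_N)$. Both this remainder and $\|\Delta\|_2^2$ are $o_p(\rho_P)$. Lemma 2 now yields $\xi_1=(\alpha-\alpha^*)/\rho_P+O_p(1)$, which completes the proof. ∎

**Proof of Theorem 2:** We may assume $\epsilon<1$. Fix $\tau\in\{\tau_P,\tau_N\}$ and an interior point $b_*$ of $\mathcal I$. In this proof, set

$$
r=r_K(\tau),\qquad \rho=n^{-r-\epsilon/3},\qquad \epsilon_1=\min(\epsilon/3,s/d),
$$

and fix an integer $M\ge\max(K,2/\epsilon_1)$. Constants may depend on $\epsilon$. All identities between cumulant generating functions (cgfs) below are identities of Taylor coefficients up to degree $M$.

*Step 1: Alternatives and scales.* For $\tau=\tau_P$, use the single region $R=[0,1]^d$, with $\omega\equiv1$ and $w_R=\rho$.

For $\tau=\tau_N$, divide $[0,1]^d$ into $m\asymp\rho^{-d/\gamma}=o(n)$ congruent cubic regions $R$. On each, let $\omega$ be a rescaled copy of a fixed nonzero smooth function with values in $[0,1]$, supported on the concentric cube of half the side. Draw $w_R=\pm\rho$ independently with equal probabilities.

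In both cases put $v=n^{-\epsilon_1}\omega^K$, and $\Delta=w_Rv$ on $R$. For large $n$, these functions satisfy (A.3) and belong to the respective alternatives. The null hypothesis corresponds to setting every $w_R=0$.

Until Step 6, assume that $\tau Ks<d$. Put $k=n^{2-\tau r}$, so that $k/n$ is a positive power of $n$. For a fixed integer $N\ge2$ and $0\le l\le2N-1$, define

$$
h_l^{-d}=n(k/n)^{l/(2N-1)},\qquad\delta_l=h_l^s/\log n,\qquad h=h_{2N-1},\qquad\delta=\delta_{2N-1}.
$$

By (3), $n^{-r}=h^{K_0s}h_0^{(K-K_0)s}$. Taking $N$ large, we therefore have

$$
\delta_0^2=o(\delta),\qquad \rho=o(\delta^K)\ \text{ for even }K,\qquad\rho=o(\delta_1\delta^{K-1})\ \text{ for odd }K. \tag{9}
$$

Call a pair of points *exceptional* if their distance is at most $h$. Call a triple exceptional if, for some $1\le l\le N$, it has diameter at most $4h_l$ and contains two points within $4h_{2N-1-l}$. Since $h_l^dh_{2N-1-l}^d=1/(nk)$, the expected number of exceptional pairs and triples among $U_1,\dots,U_n$ is $O(n^2/k)=O(n^{\tau r})$.

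*Step 2: Three tools.*

(a) Let $q$ be a polynomial on $\mathbb R^p$ of degree at most $M$, with $q(0)=0$ and sufficiently small coefficients. Then some law $\mathcal L[q]$ on $[-1,1]^p$ has the cgf of the uniform law plus $q$. Indeed, the required moments are close to the uniform moments. The Gram matrix of the monomials is invertible, so a unique polynomial density of degree at most $M$ has these moments, and it is close to the uniform density. In particular, $\mathcal L[0]$ is uniform.

(b) Let $\psi_0(x)=\cos^2(\pi x)1\{|x|\le1/2\}$. Let $\mathcal B_l$ consist of the $d$-fold tensor products of the functions $\psi_0\{x/h_l-j/(M+1)\}$, $j\in\mathbb Z$. Each is supported on a cube of side $h_l$. Averaging over $M+1$ equally spaced points integrates trigonometric polynomials of degree at most $M$ exactly. Hence

$$
\sum_{\psi\in\mathcal B_l}\psi(u)^p=\sigma_p>0,\qquad1\le p\le M,
$$

where $\sigma_p$ does not depend on $u$ or $l$.

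(c) There is a family $\mathcal P_l$ of functions $\phi$, with signs $\varepsilon_\phi$, each supported on a cube of side $4h_l$, such that

$$
\sum_{\phi\in\mathcal P_l}\varepsilon_\phi\prod_{i=1}^K\phi(u_i)=1\quad\text{whenever }\operatorname{diam}\{u_1,\dots,u_K\}\le h_l. \tag{10}
$$

For $d=1$, let $\chi_j$ be the hat functions on the grid $h_l\mathbb Z$. Take $\chi_j+\chi_{j+1}+\chi_{j+2}$ with sign $+$, and $\chi_j+\chi_{j+1}$ with sign $-$. In the expansion of (10), $\prod_i\chi_{j_i}(u_i)$ has coefficient one if $\max j_i-\min j_i\le2$. All nonzero products satisfy this condition, and $\sum_j\chi_j=1$. For general $d$, take tensor products.

Both families are uniformly bounded, have bounded overlap, and have Lipschitz constants $O(1/h_l)$.

*Step 3: A field with a hidden $K$th cumulant.* Let $K$ be odd and $\eta=O(\rho)$. We construct a random function $X$ with the following property. At any bounded number of points $u_i$, the cgf of $(X(u_i))_i$ equals its value at $\eta=0$ plus $\eta\Sigma(\lambda)$. Here $\Sigma$ is a polynomial with bounded coefficients, free of $\eta$, and

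$$
\Sigma(\lambda)=\sum_i\lambda_i^K\quad\text{if the points contain no exceptional pair or triple.} \tag{11}
$$

For $l\le j$, define a *block*

$$
X_{l,j}(u)=\sum_{\phi\in\mathcal P_l}\phi(u)\Big\{\delta_lA_\phi+\delta_j\sigma_2^{-1/2}\sum_{\psi\in\mathcal B_j}\psi(u)Z_{\phi\psi}\Big\},
$$

with independent terms for different $\phi$. Given $(A_\phi,V_\phi)\in[-1,1]^2$, the $Z_{\phi\psi}$ are independent with law $\mathcal L[cV_\phi y^2]$, where $c>0$ is a small constant. The pair $(A_\phi,V_\phi)$ has law

$$
\mathcal L\big[\pm\eta\,\varepsilon_\phi\,\mathcal N\{y_1/\delta_l,\ y_2/(c\delta_j^2)\}\big], \tag{12}
$$

where $\pm$ is the sign of the block.

Let $X$ be the sum of independent blocks $X_{l,2N-l}$, $1\le l\le N$, with sign $+$, and $X_{l,2N-1-l}$, $1\le l<N$, with sign $-$. Every term of $\mathcal N$ contains $y_1$, so the coefficients in (12) are $O\{\rho/(\delta_l\delta_j^{K-1})\}$. All the blocks satisfy $\delta_l\delta_j^{K-1}\ge\delta_1\delta^{K-1}$. Thus (9) makes (12) well defined. Every realization has $\|X\|_\infty\lesssim\delta_0$ and $[X]_s=O(1/\log n)$.

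Put $C_j(u,u')=\sigma_2^{-1}\sum_{\psi\in\mathcal B_j}\psi(u)\psi(u')$. This equals one for $u=u'$ and vanishes for $|u-u'|\ge h_j$. For a fixed $\phi$, write

$$
p_1=\sum_i\lambda_i\phi(u_i),\qquad p_2=\sum_{i,i'}\lambda_i\lambda_{i'}\phi(u_i)\phi(u_{i'})C_j(u_i,u_{i'}).
$$

Given $(A_\phi,V_\phi)$, the cgf of the $\phi$th term is $\delta_lA_\phi p_1+c\delta_j^2V_\phi p_2$ plus a nonrandom part free of $\eta$. The perturbation (12) therefore adds exactly $\pm\eta\varepsilon_\phi\mathcal N(p_1,p_2)$ to its unconditional cgf.

For a multi-index $\nu$ of degree $K$, let $\Phi_l=\sum_{\phi\in\mathcal P_l}\varepsilon_\phi\prod_i\phi(u_i)^{\nu_i}$. Let $\Theta_j$ be the coefficient of $\lambda^\nu$ in $\mathcal N\{\sum_i\lambda_i,\sum_{i,i'}\lambda_i\lambda_{i'}C_j(u_i,u_{i'})\}$. A block contributes $\pm\Phi_l\Theta_j$ to the coefficient $\Sigma_\nu$ of $\lambda^\nu$ in $\Sigma$. Grouping the blocks in two ways gives

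$$
\Sigma_\nu=\Phi_1\Theta_{2N-1}+\sum_{l=2}^N(\Phi_l-\Phi_{l-1})\Theta_{2N-l}, \tag{13}
$$

$$
\Sigma_\nu=\Phi_N\Theta_N+\sum_{l=1}^{N-1}\Phi_l(\Theta_{2N-l}-\Theta_{2N-1-l}). \tag{14}
$$

These quantities depend only on the points with $\nu_i>0$. There are three cases.

- *One point.* All $\Phi_l$ and $\Theta_j$ equal one, so $\Sigma_\nu=1$.
- *Two points.* By (7), $\Theta_j=0$ unless their distance is below $h_j$. Thus $\Theta_{2N-l}\ne0$ forces $\Phi_l=\Phi_{l-1}=1$, by (10). The sum in (13) vanishes, and its first term vanishes unless the pair is exceptional.
- *Three or more points.* We have $\Phi_l=0$ unless their diameter is at most $4h_l$. We have $\Theta_{2N-l}=\Theta_{2N-1-l}$ unless two of them are within $h_{2N-1-l}$. Every term of (14) therefore vanishes unless they contain an exceptional triple.

This proves (11).

For odd $K$, put $x=\omega X_R$ on each region $R$. The $X_R$ are independent versions of $X$ with $\eta=\kappa w_Rn^{-\epsilon_1}$, and the constant $\kappa$ is chosen in Step 4. For even $K$, put $x\equiv0$ and $\kappa=0$. In both cases $\|x\|_\infty\lesssim\delta_0$ and $[x]_s=o(1)$. At points with no exceptional pair or triple, the cgf of $(x(u_i))_i$ differs from its null value by

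$$
\kappa\sum_i\Delta(u_i)\lambda_i^K. \tag{15}
$$

*Step 4: Matching one observation.* Put $d_0=\delta$ and $d_i=\delta_0$ for $i\ge1$. Our prior is $\beta_0=b_*+x+z$, where

$$
z(u)=\sum_{\psi\in\mathcal B_{2N-1}}\psi(u)\sum_{i+j\le M}d_i\,x(u)^iv(u)^jZ_\psi^{ij}.
$$

Given the $w_R$, the vectors $Z_\psi=(Z_\psi^{ij})$ are independent of each other and of $x$, with entries in $[-1,1]$. Under the null they are uniform. By (9), $\|z\|_\infty\lesssim\delta$ and

$$
[z]_s\lesssim h^{-s}(\delta+\delta_0^2)+\delta_0[x]_s=o(1).
$$

Hence (A.2) holds for large $n$.

By tool (b), the null cgf of $z(u)$ given $x$ is a fixed polynomial $\mathcal C(\lambda;x,v,\delta,\delta_0)$, evaluated at $x=x(u)$ and $v=v(u)$. It vanishes when $\delta=\delta_0=0$. Treat $x,v,\delta,\delta_0,\Delta$ and $q\in\mathbb R^K$ as free variables. Let $\mu_j$ be the coefficient of $\lambda^j$ in $\exp\{\mathcal C+\sum_{p=1}^Kq_p\lambda^p\}$, and define

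$$
\Gamma_g(x,v;\Delta,q)=\sum_{j=0}^M\mu_j\Lambda^{(j)}\{b_*+x+(\alpha^*+\Delta)g\},\qquad
\mathcal E_t=\sum_{j=0}^M\frac{t^j}{j!}\partial_x^{Kj}.
$$

Consider the $K$ equations

$$
\Gamma_g(x,v;\Delta,q)=\mathcal E_{-\kappa\Delta}\Gamma_g(x,v;0,0),\qquad g=0,\dots,K-1. \tag{16}
$$

At the origin, the Jacobian in $q$ is $\{\Lambda^{(p)}(b_*+\alpha^*g)\}_{g,p}$. It is invertible, because $\Lambda^{(p)}/\Lambda'$ is a polynomial in $\Lambda$ of exact degree $p-1$ and the $K$ risks are distinct. The implicit function theorem gives a unique smooth local solution. It vanishes at $\Delta=0$, so it has the form $q=\Delta\,\tilde q(x,v,\delta,\delta_0,\Delta)$ with $\tilde q$ smooth. It does not depend on $v$ when $\delta=\delta_0=0$.

Differentiating (16) in $\Delta$ at the origin gives

$$
g\Lambda'+\sum_{p=1}^K\tilde q_p(0)\Lambda^{(p)}=-\kappa\Lambda^{(K)}\quad\text{at each }b_*+\alpha^*g. \tag{17}
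$$

For odd $K$, we can therefore choose $\kappa$ so that $\tilde q_K(0)=0$.

Let $q_p^w(x,v)=\sum q^w_{pij}x^iv^j$ be the Taylor polynomial of degree $M$ in $(x,v)$ of $wv\,\tilde q_p(x,v,\delta,\delta_0,wv)$. Its coefficients are polynomials in $w$ with bounded coefficients and no constant term. They are $O(\rho)$ for $|w|\le\rho$. For odd $K$, the identity $\tilde q_K(0,v,0,0,0)=0$ gives the sharper bound $q^w_{K0j}=O(\rho\delta_0)$.

If the support of $\psi$ meets that of $\omega$ in region $R$, put $w=w_R$, and otherwise put $w=0$. Give $Z_\psi$ the law

$$
\mathcal L\Big[\sum_{p=1}^K\sum_{i+j\le M}\frac{q^w_{pij}}{\sigma_p\delta^{p-1}d_i}\,y_{00}^{p-1}y_{ij}\Big]. \tag{18}
$$

For even $K$, the coefficients are $O(\rho/\delta^K)$. For odd $K$, they are $O\{\rho/(\delta^{K-1}\delta_0)+\rho\delta_0/\delta^K\}$. Both tend to zero by (9), so this law exists.

For points $u_i$ affected by at most one $w=w_R$, write $x_i=x(u_i)$ and $v_i=v(u_i)$. Then (18) changes the conditional cgf of $(z(u_i))_i$ by

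$$
\sum_\psi\sum_{p=1}^K\frac1{\sigma_p}\Big\{\sum_i\lambda_i\psi(u_i)\Big\}^{p-1}\sum_i\lambda_i\psi(u_i)q_p^w(x_i,v_i). \tag{19}
$$

Unperturbed bumps may be included in this sum, because $q_p^w(x,0)=0$. At a single point, (19) equals $\sum_pq_p^w\lambda^p$. Since $x$, $v$ and $z$ are $O(n^{-\epsilon_1})$, Taylor's theorem and (16) give

$$
E\big[\Lambda\{\beta_0(u)+\theta(u)g\}\mid x\big]=\mathcal E_{-\kappa\Delta(u)}\Gamma_g(x(u),v(u);0,0)+O(n^{-2}). \tag{20}
$$

*Step 5: Clusters.* Condition on all $(U_i,G_i)$. Join two design points when their distance is at most $4h_1$, and call the connected components *clusters*. Given the $w_R$, the responses in different clusters are independent under the mixture.

By counting spanning trees, a cluster with more than $M_0$ points exists with probability $O\{n(nh_1^d)^{M_0}\}$. This tends to zero for a large fixed $M_0$, and we work on the complementary event. Each cluster has diameter $O(h_1)$. Its law therefore depends on at most one $w=w_R$, and if it does, the cluster lies in $R$.

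The law of the responses in a cluster is determined, through inclusion–exclusion, by

$$
m_w=E_w\prod_i\Lambda\{\beta_0(U_i)+\theta(U_i)G_i\},
$$

where the product runs over a subset of the cluster. Expand to degree $M$, first in $z$ and then in $x$. By (19), the conditional moments of $z$ are polynomials in $(x_i)_i$ and $w$ with bounded coefficients. By Step 3, the moments of $x$ are polynomials in $w$ with bounded coefficients. Up to $O(n^{-2})$, $m_w$ is thus a function of $w$ with two uniformly bounded derivatives. Hence, for every cluster,

$$
m_{\pm\rho}-m_0=O(\rho),\qquad m_\rho+m_{-\rho}-2m_0=O(\rho^2). \tag{21}
$$

Suppose now that the cluster contains no exceptional pair or triple. For functions $f_i$ with uniformly bounded derivatives near zero, (15) implies

$$
E_w\prod_if_i(x_i)=E_0\prod_i(\mathcal E_{\kappa\Delta(U_i)}f_i)(x_i)+O(n^{-2}). \tag{22}
$$

To see this, note that the corresponding operator identity is exact for polynomials of total degree at most $M$. The Taylor remainder contributes $O(n^{-\epsilon_1(M+1)})$ to each side, because $x_i=O(n^{-\epsilon_1})$ and $\Delta=O(n^{-K\epsilon_1})$.

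In such a cluster, the $z(U_i)$ are independent given $x$. Apply (20), and then (22) with $f_i=\mathcal E_{-\kappa\Delta(U_i)}\Gamma_{G_i}(\cdot,v_i;0,0)$. Since $\mathcal E_t\mathcal E_{-t}f=f+O(|t|^{M+1})$, we obtain

$$
m_w=m_0+O(n^{-2}). \tag{23}
$$

*Step 6: Distance between the mixtures.* By (23), giving every such cluster its null law costs $O(1/n)$ in total variation. Let $N_R$ be the number of remaining clusters whose law depends on $w_R$.

All outcome probabilities in a cluster are bounded below. By (21), each remaining likelihood ratio has the form $1\pm A+A'$. Here $A$ and $A'$ have null mean zero, $|A|\lesssim\rho$ and $|A'|\lesssim\rho^2$.

For $\tau=\tau_P$, the squared Hellinger distance is $O(N_R\rho^2)$. Its mean over the design is $O(n^{2r}\rho^2)\to0$.

For $\tau=\tau_N$, the chi-squared divergence of the sign mixture in region $R$ is

$$
E_{\varepsilon,\varepsilon'}\prod_{\text{clusters}}\big\{1+\varepsilon\varepsilon'E_0A^2+(\varepsilon+\varepsilon')E_0AA'+E_0A'^2\big\}-1,
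$$

where $\varepsilon$ and $\varepsilon'$ are independent fair signs. This is $O(N_R^2\rho^4)$ when $N_R\rho^2\le1$. The squared Hellinger distance is bounded, so it is $O(N_R^2\rho^4)$ in all cases.

Different clusters contain disjoint exceptional pairs or triples. Hence $EN_R\lesssim n^{\tau r}/m$ and $EN_R(N_R-1)\lesssim(n^{\tau r}/m)^2$. The regions are independent, so the total squared Hellinger distance has mean at most a constant times

$$
\rho^4(n^{2\tau r}/m+n^{\tau r})\lesssim(\rho n^r)^{2\tau}+(\rho n^r)^\tau\to0.
$$

Here we used $m\asymp\rho^{4-2\tau}$ and $\tau\le4$.

Finally, if $\tau Ks\ge d$, then $\tau r=1$. Take $\beta_0\equiv b_*$ and count each observation as a remaining cluster. Then (21) holds, and the same calculations apply with $n^{\tau r}=n$.

In every case the total variation distance between the null and alternative mixtures tends to zero, which proves the theorem. ∎

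**Proof of Theorem 3:** The lower bound follows from Theorem 2. For the upper bound, reject if $\xi_2=\xi_2(\alpha^*)$ exceeds a large constant for every $\alpha^*\in\mathcal A$ with $\|\widetilde\theta-\alpha^*\|_\infty\le c_0/2$. The type I error is controlled by considering the true $\alpha$.

The kernel $H$ is a linear combination of the $(2K)^3$ indicators of the values of $(Y_i,G_i)_{i\le3}$, with coefficients bounded uniformly over $\mathcal A$. The variance bound of Lemma 2(i) applies to each indicator. The vectors $\mu(\alpha^*)$ lie in a nonrandom space of dimension at most $(2K)^3$. Hence the remainder in (8) is uniform in $\alpha^*$.

The other constants in Lemma 2 are uniform by compactness. Since $\|\theta-\alpha^*\|_2\ge\|\beta_1\|_2$ for every $\alpha^*$, the power argument of Theorem 1 applies to all candidates at once. ∎

**Proof of Theorem 4:** Take $b_*=-\alpha^*(K-1)/2$. The risks $p_g$ are symmetric about $1/2$. The polynomial interpolating $g-(K-1)/2$ at the points $p_g$ is therefore odd about $1/2$, and so has degree at most $K-2$. By (17), $\tilde q_K(0)=0$ when $\kappa=0$.

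Repeat the proof of Theorem 2 with $r=r_{K-1}(\tau)$, $x\equiv0$ and $\kappa=0$. In Step 4, keep only the terms with $i=0$, so that $\delta_0$ does not appear. If $\tau(K-1)s<d$, then $\rho=o(\delta^{K-1})$ and $q^w_{K0j}=O(\rho\delta)$. All coefficients in (18) are $O(\rho/\delta^{K-1})=o(1)$, and the rest is unchanged. Otherwise, the last case of Step 6 applies. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.

Cressie, N. and Holland, P. W. (1983). Characterizing the manifest probabilities of latent trait models. *Psychometrika*, **48**, 129–141.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

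Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *The Annals of Statistics*, **29**, 153–193.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika*, **71**, 431–444.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics*, **2**.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *The Annals of Statistics*, **52**, 793–816.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

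Liu, X., Zhong, P.-S. and Cui, Y. (2020). Joint test of parametric and nonparametric effects in partial linear models for gene-environment interaction. *Statistica Sinica*. doi:10.5705/ss.202017.0039.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proceedings of the 35th International Conference on Machine Learning*.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, **3**, 1305–1321.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, **48**, 3589–3618.
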